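# Does Neural Collapse Need Weight Decay? An Exact Solution for Arbitrary Analytic Backbones

Claude

*Autonomous unpublished manuscript*

## Abstract

Late in training, the features of a classifier shrink onto their class means, and the means and classifier rows form the same regular simplex. Most proofs of this neural collapse treat the features as free parameters. Whether training an actual deep network on arbitrary data produces the full geometry is an open problem. We answer it for SGD with label noise on networks that end in two or more affine layers. The backbone can be any real-analytic network, all parameters are trained, and there is no weight decay. We prove that whenever gradient flow from the initialization fits the data, SGD in the small learning rate limit approaches exact collapse in every hidden affine layer, outside a set of times of density zero. The limiting geometry has a closed form. It is the regular simplex for balanced classes and isotropic noise, and it deforms explicitly otherwise. The proof rests on a dissipation inequality for the gradient fluctuation that requires neither a smooth manifold of minima nor bounded iterates.

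## 1 Introduction

Neural collapse is one of the most reproducible regularities of trained classifiers [1]. Its theory has largely been developed in the unconstrained features model, which replaces the network by one free vector per example [2, 3, 4]. That model cannot tell whether a given architecture, trained on given data, ever reaches the collapsed state.

The closest result for actual deep networks is due to Jacot, Súkeník, Wang and Mondelli [5]. They show that gradient descent with weight decay makes within-class variability small in wide networks that end in at least two linear layers. Their guarantees for the geometry of the class means and its alignment with the classifier need a further conditioning property, and become sharp as the number of linear layers grows. This leaves the following question.

> Does training produce the full geometry of neural collapse in a network of fixed size, whatever its backbone and data?

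We show that it does when the labels are noisy. Our contributions are:

1. For every analytic backbone followed by at least two affine layers, we prove that unregularized SGD approaches an explicit geometry in the hidden affine layers (Theorem 1).
2. We identify this geometry:
   - (a) within-class variability vanishes, for both the square loss and cross-entropy;
   - (b) for balanced classes and isotropic noise, all four properties of neural collapse hold;
   - (c) in general, the classifier is determined by the covariances of the targets and of the noise.
3. We prove a dissipation inequality for SGD that holds at singular minima and along unbounded trajectories (Theorem 2).

The key idea comes from Xu, Beneventano, Chuang and Ziyin [6], who study the sharpness of deep linear networks. They minimize the gradient fluctuation over the matrix rescaling symmetry, and obtain a balanced factorization of a noise-weighted target map. We observe that this calculation is unaffected by a nonlinear backbone, whose share of the fluctuation is invariant under the symmetry. In [6], fluctuation minimization is an ansatz. Here we prove the part we need for the SGD iterates.

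## 2 Decay or noise?

**Neural collapse.** Let there be $K$ classes and let $\Pi=I-\mathbf 1\mathbf 1^T/K$. A *regular simplex* is a family of $K$ vectors whose Gram matrix is a positive multiple of $\Pi$. The four properties in [1] are:

- **NC1:** every feature equals its class mean.
- **NC2:** the centered class means form a regular simplex.
- **NC3:** the classifier rows are a common multiple of the centered means.
- **NC4:** the network predicts the class with the nearest mean.

**Arbitrariness of the backbone.** Consider a network $W_2W_1g(x)$ with features $h=W_1g(x)$. Fitting the data does not determine the geometry of $h$, because any invertible matrix can be moved between $W_1$ and $W_2$. Weight decay removes this freedom by enforcing $W_2^TW_2=W_1W_1^T$. Then $(W_2W_2^T)^2=VV^T$ with $V=W_2W_1$. Since $V$ must map the backbone outputs to the labels, the classifier inherits the conditioning of the backbone.

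**What noise balances.** Isotropic label noise instead enforces $W_2^TW_2\propto\mathbb E[hh^T]$. Multiplying by $W_2$ and $W_2^T$ shows that $(W_2W_2^T)^2$ is proportional to the second moment of the outputs. After fitting, the outputs are the labels, so the backbone has dropped out. It remains to prove that SGD reaches this balance.

## 3 An exactly solvable head

We first define the setting and state the main theorem. Section 5 gives the general principle behind it, and the appendix contains the proofs.

**Notation.** $\mathbb E$ averages over the training index $i\in\{1,\dots,n\}$ and, where present, the label noise. $[u_i]_i$ is the matrix with columns $u_i$. $Df_i$ is the Jacobian of $f_\theta(x_i)$ with respect to $\theta$.

### 3.1 Model and loss function

The inputs $x_1,\dots,x_n$ are arbitrary. The network is
$$h_0(x)=g_\phi(x),\qquad h_k(x)=W_kh_{k-1}(x)+b_k\quad(1\le k\le D),\qquad f_\theta=h_D\in\mathbb R^K,$$
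with $D\ge2$. We write $w=(W_k,b_k)_{k\le D}$ for the head, $\theta=(\phi,w)$, and $A_k=W_D\cdots W_{k+1}$ with $A_D=I$. Thus $A_k$ is the classifier acting on $h_k$.

We assume only that each map $\phi\mapsto g_\phi(x_i)$ is real analytic. This includes MLPs, convolutional networks, residual networks and transformers built from tanh, GELU or SiLU units, softmax attention, and layer normalization with a positive stabilizing constant.

Each step draws $i$ uniformly and a fresh label $y$ with mean $p_i$ and covariance $\Sigma_i$. It then updates
$$\theta_{t+1}=\theta_t-\eta\nabla\ell(f_{\theta_t}(x_i),y).$$
The $p_i$ are not all equal. We treat two losses, each with its target outputs $z_i$.

- **Square loss.** Here $\ell=\frac12\|f-y\|^2$, the label is bounded, $\Sigma_i=\sigma^2I$ with $\sigma>0$, and $z_i=p_i$.
- **Cross-entropy.** Here $y$ is a one-hot vector drawn from a strictly positive distribution $p_i$. Then $\Sigma_i=\operatorname{diag}p_i-p_ip_i^T$ and $z_i=\log p_i$. We set $\sigma=1$. Random label flipping is an example.

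Let $L$ be the expected loss above the noise floor, that is, $\frac12\mathbb E\|f_\theta(x_i)-p_i\|^2$ or $\mathbb E\,\mathrm{KL}(p_i\,\|\,\mathrm{softmax}f_\theta(x_i))$. Put $\Pi_0=I$ for the square loss and $\Pi_0=\Pi$ for cross-entropy. Then $L=0$ exactly when $\Pi_0f_\theta(x_i)=\Pi_0z_i$ for all $i$.

### 3.2 Collapse

Define
$$\alpha_k(i)=\operatorname{Tr}(A_k^T\Sigma_iA_k),\qquad\beta_k(i)=1+\|h_k(x_i)\|^2.$$
Fix a hidden layer $1\le k\le D-1$. Its sample weights, effective noise covariance and scale are
$$\omega_i=\frac{\alpha_{k+1}(i)}{\sum_j\alpha_{k+1}(j)},\qquad\Gamma=\frac{\mathbb E[\beta_{k-1}\Sigma]}{\mathbb E\beta_{k-1}},\qquad s=\Big(\frac{\mathbb E\alpha_{k+1}}{\mathbb E\beta_{k-1}}\Big)^{1/2}.$$
For the square loss, simply $\omega_i=1/n$ and $\Gamma=\sigma^2I$. With $\bar h$ and $\bar z$ the $\omega$-weighted means, put
$$H=\big[\sqrt{\omega_i}\,(h_k(x_i)-\bar h)\big]_i,\qquad Z=\Gamma^{1/2}\big[\sqrt{\omega_i}\,(z_i-\bar z)\big]_i.$$

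**Definition 1.** The *collapse defect* $\delta_k\ge0$ is given by
$$\delta_k^2=\big\|sH^TH-(Z^TZ)^{1/2}\big\|_F^2+\big\|s^{-1}\Gamma^{1/2}A_kA_k^T\Gamma^{1/2}-(ZZ^T)^{1/2}\big\|_F^2.$$

The defect is defined and continuous near $\{L=0\}$. It compares the Gram matrices of the features and of the classifier with square roots of Gram matrices of the targets. Section 4 translates it into NC1–NC4.

When $L=0$, we have the factorization $(\Gamma^{1/2}A_k)H=Z$. The next lemma bounds the defect by the imbalance of the two factors.

**Lemma 1.** *If $Z=AB$, then*
$$\|AA^T-(ZZ^T)^{1/2}\|_F^2+\|B^TB-(Z^TZ)^{1/2}\|_F^2\le\|BB^T-A^TA\|_F^2.$$

This is a stable form of the equality case of $\|A\|_F^2+\|B\|_F^2\ge2\|AB\|_*$, the inequality behind the exact solution in [6].

### 3.3 Minimal Fluctuation

The gradient fluctuation is $S(\theta)=\mathbb E\operatorname{Tr}(Df_i^T\Sigma_iDf_i)$. It equals $\mathbb E\|\nabla\ell\|^2$ when $L=0$. Splitting the gradient by layers gives
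$$S=S_{\rm backbone}(\phi,A_0)+\sum_{k=1}^D\mathbb E[\alpha_k\beta_{k-1}].\tag{1}$$

An invertible affine change of $h_k$, undone by layer $k+1$, preserves the network function. It changes only two terms of (1), neither of them the backbone term. Up to a factor of two, the derivatives of $S$ along these symmetries are
$$\mu_k=\mathbb E[\alpha_{k+1}h_kh_k^T]-A_k^T\,\mathbb E[\beta_{k-1}\Sigma]\,A_k,\qquad\nu_k=\mathbb E[\alpha_{k+1}h_k].\tag{2}$$
We therefore do not need SGD to find a global minimum of $S$. It suffices that $\mu_k$ and $\nu_k$ become small.

### 3.4 Main Result

Collapse takes place over order $\eta^{-2}$ steps. Let $\theta^\eta$ be the piecewise linear path with $\theta^\eta(\eta^2t)=\theta_t$. A *slow limit* is a limit in law of $\theta^\eta$ along a sequence $\eta\to0$, under uniform convergence on compact subsets of $(0,\infty)$.

**Theorem 1.** *Suppose that gradient flow on $L$ from $\theta_0$ converges to a point with $L=0$. Then every sequence $\eta\to0$ has a subsequence with a slow limit. There is a constant $C$, depending only on the model, the data and $\theta_0$, for which the following hold.*

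1. *Every slow limit almost surely stays in $\{L=0\}$ and satisfies, for all $1\le k\le D-1$,*
$$\int_0^\infty\frac{\delta_k(\tau)^2}{1+\|w(\tau)\|^2}\,d\tau\le C,\qquad\lim_{\tau\to\infty}\frac1\tau\int_0^\tau\delta_k(u)^2\,du=0.$$
2. *If the limit path is bounded, then $\delta_k(\tau)\to0$.*
3. *Fix $\varepsilon\in(0,1)$. With probability tending to one as $\eta\to0$, some iterate $t\le e^{C/\varepsilon^2}\eta^{-2}$ has $L<\varepsilon$ and $\delta_k<\varepsilon$ for all $k$.*

By Part 1, $\delta_k\to0$ outside a set of times of density zero. If the head has norm at most $B$, the total slow time with $\delta_k>\varepsilon$ is at most $C(1+B^2)/\varepsilon^2$.

The hypothesis says that training reaches its terminal phase. The following standard sufficient condition shows that it can be met without structure in the labels.

**Proposition 1.** *Suppose the vectors $(g_{\phi_0}(x_i),1)$ are linearly independent. Initialize $W_1$ and all head biases at zero, and each of $W_2,\dots,W_D$ as $R$ times a matrix with orthonormal rows. For all large $R$, the hypothesis of Theorem 1 holds.*

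## 4 Insights

The statements below concern points with $L=0$. Theorem 1 supplies the smallness of $\delta_k$.

**Variability always collapses.**

**Corollary 1.** *If $p_i=p_j$, then $\|h_k(x_i)-h_k(x_j)\|^2\le C\delta_k\|H\|_F^2$.*

So NC1 holds in every hidden layer of the head, for both losses and any class proportions. Noise is essential here. Without it, SGD is stationary at every point with $L=0$.

**Isotropic noise gives the full geometry.**

**Corollary 2.** *Let the classes be balanced, and let $c(i)$ be the class of $x_i$. Assume one of the following:*

- *the square loss, with $p_i=e_{c(i)}$ and any $D\ge2$;*
- *cross-entropy, with $p_i=(1-\rho)e_{c(i)}+\rho\mathbf 1/K$ for some $0<\rho<1$, $D=2$, and $\|g_\phi(x_i)\|$ independent of $i$.*

*Let $a_c$ be the rows of $\Pi_0A_k$. There are positive rescalings $\tilde a_c$ of $a_c$ and $\tilde h_i$ of $h_k(x_i)-\bar h$, with one factor for each family, such that*
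$$\langle\tilde a_c,\tilde a_{c'}\rangle=\Pi_{cc'}+O(\delta_k),\qquad\|\tilde h_i-\tilde a_{c(i)}\|^2=O(\delta_k).$$
*When $\delta_k=0$, NC1–NC4 hold exactly for the classifier $\Pi_0A_k$.*

The norm condition holds, for example, if the backbone ends with the analytic normalization $u\mapsto(u,1)/\sqrt{1+\|u\|^2}$. The classifier is centered under cross-entropy because softmax ignores its mean row.

**Anisotropic noise deforms the simplex.**

**Corollary 3.** *Let $C_z$ be the $\omega$-weighted covariance of the vectors $\Pi_0z_i$. If $\delta_k=0$, then $G=s^{-1}\Pi_0A_kA_k^T\Pi_0$ is the unique positive semidefinite solution, on the range of $\Pi_0$, of*
$$G\,\Gamma\,G=C_z.$$
*Under cross-entropy, the centered classifier is a regular simplex if and only if $\Gamma\propto C_z$.*

The noise covariance, which controls sharpness in [6], thus also controls the angles between classes.

**Minority classes stay separated.** Take the square loss with one-hot targets and class frequencies $\pi$. Corollary 3 gives
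$$A_kA_k^T\propto(\operatorname{diag}\pi-\pi\pi^T)^{1/2}.$$
The kernel of this matrix is spanned by $\mathbf 1$, so no two classifier rows coincide at any finite imbalance. Under norm constraints, by contrast, the rows of rare classes can merge [3].

## 5 General Theory

The following theorem uses no property of the head. It holds for any analytic model $f_\theta$ with either loss of Section 3.1.

**Theorem 2.** *Suppose that gradient flow on $L$ from $\theta_0$ converges to $\theta_\infty$ with $L(\theta_\infty)=0$, and put $S_0=S(\theta_\infty)$. The laws of $\theta^\eta$ are tight along every sequence $\eta\to0$. Every slow limit almost surely satisfies $\theta(0^+)=\theta_\infty$ and*
$$L(\theta(\tau))=0,\qquad S(\theta(\tau))\le S_0,\qquad\int_0^\infty\|\dot\theta\|^2\,d\tau\le\frac{S_0}4.\tag{3}$$
*If $v$ is a continuous vector field with $\|v\|\le1$ and $Df_i\,v=0$ everywhere for all $i$, then almost surely*
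$$\int_0^\infty\langle\nabla S,v\rangle^2\,d\tau\le4S_0.\tag{4}$$

Two features of this statement let us handle an arbitrary backbone.

First, it allows singular minima. Noise can drive hidden features toward low rank, so we cannot assume that the Jacobian keeps a constant rank.

Second, it allows trajectories that escape to infinity, as can happen when units saturate. The generators of the rescaling symmetry grow linearly with the parameters, so (4) controls $\|\mu_k\|^2/(1+\|w\|^2)$. The finite energy in (3) forces $\|w(\tau)\|^2=o(\tau)$. Together these make the time average of $\|\mu_k\|^2$ vanish.

## 6 Related Works

**Neural collapse.** Besides [5], results beyond free features include NC1 for three-layer networks in the mean-field regime [7] and collapse of shallow ReLU networks on orthogonally separable data [8]. Global optima of regularized residual networks and transformers are approximately collapsed at large depth [9]. In deep versions of the free features model, collapse can be suboptimal under weight decay [10], and the bias of unregularized gradient flow is studied in [11]. Theorem 1 concerns the training dynamics and gives the exact geometry at fixed width and depth.

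**Symmetry and fluctuation.** The modified loss $L+\eta S/4$ goes back to [12]. The balance of gradient noise along symmetries is developed in [13, 14]. Equation (2) is an instance of that balance, and for linear networks the square-root geometry appears in [13, 14, 6]. The alignment of weights, features and gradients is related to neural collapse in [15], starting from stationarity hypotheses. Our contribution is to prove that SGD approaches the balance for an arbitrary analytic backbone, and that approximate balance suffices.

**Label noise.** The implicit regularizer of label noise was identified in [16]. Li, Wang and Arora [17] derive the slow limit on a smooth manifold of minima with a Hessian of constant rank. Damian, Ma and Lee [18] avoid that assumption by using a Łojasiewicz inequality. Under global Lipschitz bounds, they show that some iterate is near an approximate stationary point of a regularized loss.

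Our proof of Theorem 2 follows the strategy of [18]: we compare SGD with regularized gradient descent and average the quadratic term. We add a damped coupling, which yields an energy inequality along the whole path. This removes the global bounds and also covers the initial descent.

## 7 Conclusion

Label noise alone produces neural collapse in analytic networks that end in two affine layers. The backbone matters only through its ability to fit the data and, for cross-entropy, through the norms of its outputs.

The result has limitations. It is asymptotic in the learning rate and needs fresh label noise. It does not cover ReLU backbones. For unbounded trajectories we prove convergence only outside a set of times of density zero, and our worst-case time bound is exponential in $\varepsilon^{-2}$. Finally, the second affine layer cannot be dropped at this level of generality, because a backbone with no trainable parameters cannot change its features. It remains open which specific backbones collapse under noise with a single output layer.

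## A Theory

### A.1 Proof of Lemma 1

We use the block lifting that is standard in low-rank matrix recovery. Let
$$P_\pm=\begin{pmatrix}AA^T&\pm Z\\\pm Z^T&B^TB\end{pmatrix},\qquad R_\pm=\begin{pmatrix}(ZZ^T)^{1/2}&\pm Z\\\pm Z^T&(Z^TZ)^{1/2}\end{pmatrix}.$$
The $P_\pm$ are Gram matrices. The SVD of $Z$ shows that $R_\pm\succeq0$ and $\langle R_+,R_-\rangle=0$. Since $P_+-R_+=P_--R_-$, the left side of the lemma equals
$$\langle P_+-R_+,P_--R_-\rangle=\langle P_+,P_-\rangle-\langle P_+,R_-\rangle-\langle R_+,P_-\rangle\le\langle P_+,P_-\rangle.$$
Finally, $\langle P_+,P_-\rangle=\|A^TA\|_F^2+\|BB^T\|_F^2-2\|AB\|_F^2=\|BB^T-A^TA\|_F^2$. ∎

### A.2 Proof of Theorem 1

We use Theorem 2, which is proved independently in A.3. Write $\chi_k^2=\|\mu_k\|_F^2+\|\nu_k\|^2$.

**Step 1: The imbalance is dissipated.** For a symmetric matrix $M$ and a vector $u$, consider the direction $v$ given by
$$\dot W_k=MW_k,\qquad\dot b_k=Mb_k+u,\qquad\dot W_{k+1}=-W_{k+1}M,\qquad\dot b_{k+1}=-W_{k+1}u.$$
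Along it, $\dot h_k=Mh_k+u$ and $\dot A_k=-A_kM$. All other $h_j$ and $A_j$ have derivative zero. Thus $Df_i\,v=0$, and (1) gives
$$\langle\nabla S,v\rangle=2\langle M,\mu_k\rangle+2\langle u,\nu_k\rangle.$$
Also $\|v\|^2\le2(1+\|w\|^2)(\|M\|_F^2+\|u\|^2)$.

Choose $(M,u)=(\mu_k,\nu_k)$ and divide $v$ by $[2(1+\|w\|^2)(\chi_k^2+1/j)]^{1/2}$. The result is a continuous field of norm at most one. Applying (4) and letting $j\to\infty$ gives
$$\int_0^\infty\frac{\chi_k^2}{1+\|w\|^2}\,d\tau\le2S_0.\tag{5}$$

**Step 2: The imbalance controls the defect.** We work on the set $\{L=0,\ S\le S_0\}$. Each $\Sigma_i$ lies between two positive multiples of $\Pi_0$. Hence, with constants depending only on the data,
$$\alpha_j(i)\asymp\|\Pi_0A_j\|_F^2,\qquad\omega_i\asymp1,\qquad\Gamma\asymp\Pi_0.\tag{6}$$

The vectors $\Pi_0A_jh_j(x_i)$ equal $\Pi_0z_i$ up to a common shift, and the latter are not all equal. So $\mathbb E\alpha_j\cdot\mathbb E\|h_j\|^2\gtrsim1$. By (1) and (6), $\mathbb E\alpha_{j+1}\cdot\mathbb E\|h_j\|^2\lesssim S_0$. Therefore
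$$\mathbb E\alpha_j\gtrsim\mathbb E\alpha_{j+1}/S_0.$$
Since $\mathbb E\alpha_D$ is a positive constant, every $\mathbb E\alpha_j$ is bounded below.

Put $\bar\alpha=\mathbb E\alpha_{k+1}$ and $\bar\beta=\mathbb E\beta_{k-1}\ge1$. Let $A=\bar\beta^{1/2}\Gamma^{1/2}A_k$ and $B=\bar\alpha^{1/2}H$. Then
$$AB=(\bar\alpha\bar\beta)^{1/2}Z,\qquad BB^T-A^TA=\mu_k-\nu_k\nu_k^T/\bar\alpha.$$
Cauchy–Schwarz and (1) give $\|\nu_k\|^2\le\bar\alpha S_0$. By Lemma 1,
$$\delta_k\le\frac{\|\mu_k\|_F+\|\nu_k\|\sqrt{S_0/\bar\alpha}}{(\bar\alpha\bar\beta)^{1/2}}\le C\chi_k.\tag{7}$$
Together with (5), this proves the first bound of Part 1.

**Step 3: Long times.** For $\tau'\le\tau$,
$$\sup_{u\le\tau}\|w(u)\|\le\sup_{u\le\tau'}\|w(u)\|+\Big(\tau\int_{\tau'}^\infty\|\dot\theta\|^2\Big)^{1/2}.$$
By (3), the last integral tends to zero as $\tau'\to\infty$. Thus $\sup_{u\le\tau}\|w(u)\|^2=o(\tau)$, and the first bound gives $\int_0^\tau\delta_k^2=o(\tau)$. This completes Part 1.

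If the path is bounded, then $\chi_k$ is square integrable by (5). It is also uniformly continuous in $\tau$, because (3) makes the path Hölder continuous. Hence $\chi_k\to0$, and (7) gives Part 2.

Finally, (3) gives the deterministic bound $1+\|w(\tau)\|^2\le C(1+\tau)$. So $\int_0^\infty\sum_k\delta_k^2/(1+\tau)\,d\tau\le C$. After enlarging $C$, every slow limit almost surely visits the open set $\{L<\varepsilon,\ \max_k\delta_k<\varepsilon\}$ during $[1,e^{C/\varepsilon^2}]$. This is an open condition on paths, and consecutive iterates are $O(\eta)$ apart on compact sets. Tightness and the portmanteau theorem give Part 3. ∎

### A.3 Proof of Theorem 2

We use Azuma's inequality and the Łojasiewicz gradient inequality [19] in the following form. If $L\ge0$ is real analytic and $\mathcal K$ is compact, there are $\kappa\in(0,1]$, $\ell_0>0$ and $C$ such that
$$L\le C\|\nabla L\|^{1+\kappa}\qquad\text{on }\mathcal K\cap\{L\le\ell_0\}.\tag{8}$$
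This follows from the local inequality by covering $\mathcal K\cap\{L=0\}$ with finitely many neighborhoods.

**Step 1: A common form for both losses.** Put $u_i=\Pi_0(f_\theta(x_i)-z_i)$. Taylor's formula with integral remainder writes the $i$-th excess loss as $\frac12u_i^TB_i(u_i)u_i$. Here $B_i$ is smooth and positive definite on the range of $\Pi_0$, and $B_i(0)=\Sigma_i/\sigma^2$. We use orthonormal coordinates on that range.

Let $r(\theta)$ have blocks $n^{-1/2}B_i(u_i)^{1/2}u_i$, and let $J$ be its Jacobian. Then $L=\frac12\|r\|^2$, and SGD reads
$$\theta_{t+1}=\theta_t-\eta\nabla L(\theta_t)+\eta\Omega_t,\qquad\Omega_t=J(\theta_t)^T\zeta_t+O(\|r(\theta_t)\|),$$
locally uniformly. The noise $\Omega_t$ has conditional mean zero. The vector $\zeta_t$ equals $\sqrt n\,B_i(0)^{-1/2}(y-p_i)$ in the sampled block and zero elsewhere. So the $\zeta_t$ are i.i.d. and bounded, with mean zero and covariance $\sigma^2I$.

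Put $T=\sigma^2\|J\|_F^2$ and $F=L+\eta T/4$. The difference $S-T$ has the form $\sum_i\operatorname{Tr}(Df_i^TN_i(u_i)Df_i)$ with smooth $N_i$ and $N_i(0)=0$. Therefore, for $v$ as in the theorem,
$$S=T\quad\text{and}\quad\langle\nabla S,v\rangle=\langle\nabla T,v\rangle\qquad\text{on }\{L=0\}.\tag{9}$$

**Step 2: A shadow sequence.** Fix a slow horizon $\tau_1$. Let $\mathcal K$ be a closed ball containing every point within $2+\sqrt{\tau_1S_0}$ of the gradient flow trajectory. Take $\kappa$ from (8), and set
$$a=\kappa/25,\qquad X=\eta^{1/2-a},\qquad\gamma_*=\eta^{1/2+2a}.$$
Let $c>0$ be a small constant, fixed in Lemma 2. Let $\gamma_0$ be the least number of the form $2^j\gamma_*$ with $c\gamma_0\ge1+\max_{\mathcal K}\|r\|$.

Below, $\lesssim$ and $O(\cdot)$ hide constants that do not depend on $\eta$, $\gamma$ or $c$, while $O_c(\cdot)$ may depend on $c$. The notation $o(\cdot)$ refers to $\eta\to0$ with $c$ fixed, uniformly in $\gamma\in[\gamma_*,\gamma_0]$.

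Define $\psi_0=\theta_0$ and
$$\psi_{t+1}=\psi_t-\eta\nabla F(\psi_t)+\eta\gamma\,\xi_t,\qquad\xi_t=\theta_t-\psi_t.$$
This sequence is used only in the analysis. The damping $\gamma$ is constant on *windows* of $\lceil1/(\eta\gamma)\rceil$ steps, and Step 4 specifies how it changes between windows.

While $\psi_t\in\mathcal K$ and $\|\xi_t\|\le3X$, the update of $\psi$ is a gradient step on $L$ plus an error of norm at most $\eta\varpi$, where $\varpi=C\gamma\eta^{1/2-2a}$. Smoothness gives
$$L(\psi_{t+1})\le L(\psi_t)-\tfrac\eta4\|\nabla L(\psi_t)\|^2+\eta\varpi^2.\tag{10}$$
Sum (10) and apply Cauchy–Schwarz. Over any part of a window that begins with loss $\ell$, this gives
$$\text{path length of }\psi\ \lesssim\ \sqrt{\ell/\gamma}+\eta^{1/2-2a}.\tag{11}$$

**Step 3: SGD stays close to its shadow.**

**Lemma 2.** *Let $c$ be small enough, and suppose that $\|\xi\|\le X$ at the start of a window. Stop the window if $\psi$ leaves $\mathcal K$ or $\|r(\psi)\|>c\gamma$. Except with conditional probability smaller than any power of $\eta$, we have $\|\xi\|\le2X$ through the stopping time, and $\|\xi\|\le X$ at the end of a completed window.*

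*Proof.* Restart the time index at zero. Stop also when $\|\xi_t\|>2X$. Steps have size $O_c(\eta)$, so $\|\xi_t\|\le3X$ through this time. Throughout the window, $\eta t\lesssim1/\gamma$. We also use $X=o(\sqrt\gamma)$ and $\sqrt\eta\log(1/\eta)=o(X)$.

Each use of Azuma's inequality below allows a factor $\log(1/\eta)$. This gives the stated failure probability after a union bound over $t$.

*Expansion.* Put
$$J_0=J(\psi_0),\qquad M=J_0^TJ_0,\qquad E_t=J(\psi_t)-J_0.$$
By (11), $\psi$ travels a distance $O(c\sqrt\gamma)$. So both $\sup_t\|E_t\|$ and the total variation of $E_t$ are $O(c\sqrt\gamma)$.

Define the linear map $\mathcal B(N)=\sum_m\nabla^2r_m(\psi_0)N^Te_m$, where $m$ indexes the coordinates of $r$. Expanding $\nabla L=\sum_mr_m\nabla r_m$ around $\psi_t$ gives
$$\nabla L(\theta_t)-\nabla L(\psi_t)=M\xi_t+J_0^Tq_t+E_t^TJ_0\xi_t+\mathcal B(J_0\xi_t\xi_t^T)+O(c\gamma X).$$
Here $q_t=r(\theta_t)-r(\psi_t)-J_0\xi_t=O(c\sqrt\gamma X)$. The remainder collects terms of size $\|E_t\|^2X$, $\|r(\psi_t)\|X$, $\sqrt\gamma X^2$ and $X^3$.

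In the same way,
$$\tfrac\eta4\nabla T(\psi_t)=\tfrac{\eta\sigma^2}2\mathcal B(J_0)+O(\eta\sqrt\gamma),\qquad\Omega_t=J_0^T\zeta_t+\Omega_t',$$
where $\Omega_t'$ is a martingale difference of size $O_c(\sqrt\gamma)$. Azuma's inequality gives $\eta\sum_{j<t}\Omega_j'=o(X)$.

Define
$$Q_t=\eta\sum_{j<t}\Big(\xi_j\xi_j^T-\tfrac{\eta\sigma^2}2I\Big),\qquad Y_t=\eta\sum_{j<t}J_0\xi_j.$$
The expansions combine to
$$\xi_{t+1}=(I-\eta M-\eta\gamma I)\xi_t+\eta J_0^T(\zeta_t-q_t)+V_{t+1}-V_t,\tag{12}$$
where $V_0=0$ and
$$V_t=-\sum_{j<t}E_j^T(Y_{j+1}-Y_j)-\mathcal B(J_0Q_t)+O(cX).\tag{13}$$

*The quadratic term averages out.* A cruder form of the recursion is
$$\xi_{t+1}=(I-\eta M)\xi_t+\eta\Omega_t+O_c(\eta\sqrt\gamma X),$$
with a predictable remainder. The conditional covariance of $\Omega_t$ is $\sigma^2M+O_c(\sqrt\gamma)$. Hence $\xi_{t+1}\xi_{t+1}^T-\xi_t\xi_t^T$ equals
$$-\eta(M\xi_t\xi_t^T+\xi_t\xi_t^TM)+\eta^2\sigma^2M+O_c(\eta\sqrt\gamma X^2)$$
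plus a martingale difference of size $O_c(\eta X)$. Summing and applying Azuma's inequality yields
$$MQ_t+Q_tM=O_c(X^2\gamma^{-1/2}).$$
Trivially $\|Q_t\|\lesssim X^2/\gamma$, so
$$\|J_0Q_t\|_F^2=\tfrac12\langle Q_t,MQ_t+Q_tM\rangle=O_c(X^4\gamma^{-3/2}).$$
Since $X\gamma^{-3/4}\le\eta^{1/8-5a/2}\to0$, we conclude that $\mathcal B(J_0Q_t)=o(X)$. No lower bound on the nonzero eigenvalues of $M$ was used.

*The variation of the Jacobian is harmless.* Summing (12) gives
$$(M+\gamma I)\,\eta\sum_{j<t}\xi_j=\xi_0-\xi_t+V_t+\eta J_0^T\sum_{j<t}(\zeta_j-q_j).$$
We have $\|J_0(M+\gamma I)^{-1}\|\le\gamma^{-1/2}$ and $\|J_0(M+\gamma I)^{-1}J_0^T\|\le1$. Azuma's inequality and the bound on $q_j$ give $\eta\sum_{j<t}(\zeta_j-q_j)=O(X/\sqrt\gamma)$. With $\bar V=\sup_t\|V_t\|$, it follows that
$$\sup_t\|Y_t\|\lesssim(X+\bar V)/\sqrt\gamma.$$
Summation by parts in (13) now gives $\bar V\lesssim c(X+\bar V)$. For small $c$, this implies $\bar V\lesssim cX$.

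*Solving the recursion.* In a singular direction of $J_0$ with singular value $\lambda\ge0$, the multiplier in (12) is $1-\eta(\lambda^2+\gamma)\in(0,1)$. The three forcing terms contribute as follows.

- The $\zeta$ term has squared coefficients summing to at most $\eta\lambda^2/(\lambda^2+\gamma)\le\eta$. It contributes $o(X)$.
- The $q$ term contributes at most $\frac{\lambda}{\lambda^2+\gamma}\sup_t\|q_t\|\lesssim cX$.
- The $V$ term contributes at most $2\bar V$, by summation by parts.

Thus $\|\xi_t\|\le(1-\eta\gamma)^tX+CcX$. Fix $c$ with $Cc\le1/2$. The additional stop then never occurs, and at the end of the window $\|\xi\|\le(e^{-1}+\frac12)X<X$. ∎

There are polynomially many windows, so we may assume that Lemma 2 holds in all of them. The next two steps verify that its stopping conditions are never met.

**Step 4: The initial descent.** Start with $\gamma=\gamma_0$, for which $\|r\|\le c\gamma$ holds throughout $\mathcal K$. On every bounded interval of $u=\eta t$, the sequence $\psi$ converges to the gradient flow, because $\varpi\to0$.

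Fix a large $u_0$ at which the flow has $L<\ell_0/2$. At the end of each window finishing after $u_0$, halve $\gamma$ if $\gamma>\gamma_*$ and $\|r(\psi)\|\le c\gamma/2$. Let $t_*$ be the time at which $\gamma$ reaches $\gamma_*$.

*The residual condition persists.* After $u_0$, call a step *steep* if $\|\nabla L(\psi_t)\|\ge4\varpi$. By (10), a steep step lowers $L$ by at least $\eta\|\nabla L\|^2/8$. By (8) and (10), any other step begins and ends with loss at most
$$\ell(\gamma):=C\varpi^{1+\kappa}\lesssim\gamma^2\,\gamma_*^{\kappa-1}\eta^{(1/2-2a)(1+\kappa)}=\gamma^2\eta^{\kappa-4a}.$$
So $L(\psi_{t+1})\le\max\{L(\psi_t),\ell(\gamma)\}$. This preserves both $L\le\ell_0$ and $\|r\|\le c\gamma$, also after $t_*$. Before $t_*$, any window with a non-steep step ends with a halving. There are $O_c(\log(1/\eta))$ halvings.

*The descent is short.* Consider windows at level $\gamma>\gamma_*$ that do not end with a halving. Their steps are steep and have $c^2\gamma^2/8\le L\le c^2\gamma^2/2$. By (8), their total duration in the variable $u$ is
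$$O_c\big(\gamma^{2-4/(1+\kappa)}\big)=O_c\big(\gamma_*^{-2(1-\kappa)}\big)=O_c\big(\eta^{-1+\kappa-4a}\big).$$
The windows that end with a halving have total duration $O(1/\gamma_*)$. Summing over the levels gives $\eta^2t_*\to0$.

*The descent ends near $\theta_\infty$.* Put $\vartheta=\kappa/(1+\kappa)$. By (8) and concavity, a steep step satisfies
$$\|\psi_{t+1}-\psi_t\|\lesssim\frac{L(\psi_t)-L(\psi_{t+1})}{L(\psi_t)^{1-\vartheta}}\lesssim L(\psi_t)^\vartheta-L(\psi_{t+1})^\vartheta.$$
From the first non-steep step of a window onward, (11) bounds the remaining length by a positive power of $\eta$. The value of $L^\vartheta$ at the end of that window is also bounded by a positive power of $\eta$. There are only logarithmically many such windows.

So the path length from any fixed $u\ge u_0$ to $t_*$ is at most $CL(\psi_{\lfloor u/\eta\rfloor})^\vartheta+o(1)$. Choosing $u_0$ large makes this less than one, which keeps $\psi$ in $\mathcal K$. Letting $\eta\to0$ and then $u\to\infty$ gives $\psi_{t_*}\to\theta_\infty$.

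**Step 5: The energy inequality.** After $t_*$ we have
$$L(\psi_t)\le c^2\gamma_*^2/2=o(\eta),\qquad\|\gamma_*\xi_t\|\le2\eta^{1+a}.$$
Put $G_t=\nabla F(\psi_t)/\eta$. Then
$$\psi_{t+1}-\psi_t=-\eta^2\big(G_t+O(\eta^a)\big).$$
The Hessian of $F$ is bounded near $\mathcal K$, so
$$\frac{F(\psi_{t+1})-F(\psi_t)}\eta\le-\eta^2(1-O(\eta^a))\|G_t\|^2+O(\eta^{2+a}).$$
Summing, for $t\le\tau_1/\eta^2$ we obtain
$$\tfrac14T(\psi_t)+(1-o(1))\,\eta^2\sum_{j=t_*}^{t-1}\|G_j\|^2\le\tfrac14S_0+o(1).\tag{14}$$

In slow time, the interpolation of $\psi$ therefore has energy at most $S_0/4+o(1)$. Its displacement is at most $\frac12\sqrt{\tau_1S_0}+o(1)$, so it never leaves $\mathcal K$.

We have $\|\theta_t-\psi_t\|\le2X\to0$ and $\eta^2t_*\to0$. The Arzelà–Ascoli theorem thus gives tightness on every interval $[\tau_0,\tau_1]$ with $\tau_0>0$. Lower semicontinuity of the energy, together with (9) and (14), gives $\theta(0^+)=\theta_\infty$ and (3) up to time $\tau_1$.

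Finally, $\langle\nabla L,v\rangle=0$ everywhere, so $|\langle\nabla T,v\rangle(\psi_t)|\le4\|G_t\|$. By (14),
$$\eta^2\sum_{t_*\le t<\tau_1/\eta^2}\langle\nabla T,v\rangle^2(\psi_t)\le4S_0+o(1).$$
The summand is a continuous function of $\psi_t$. Passing to the limit and using (9) proves (4) up to time $\tau_1$. Since $\tau_1$ was arbitrary, the theorem follows. ∎

### A.4 Proof of Proposition 1

This is the usual lazy-training argument, applied only to the initial descent. The initial output is zero, so $L(\theta_0)$ does not depend on $R$.

Choose a ball around $\theta_0$ of radius at most one, independent of $R$, on which the feature matrix $[(g_\phi(x_i),1)]_i$ has its least singular value bounded below. On this ball, $\|A_1^Tu\|\ge(R-1)^{D-1}\|u\|$ for all $u$.

Let $d_i$ be the gradient of the $i$-th excess loss with respect to the output. On $\{L\le L(\theta_0)\}$ the vectors $\Pi_0f_\theta(x_i)$ are bounded, so $\sum_i\|d_i\|^2\gtrsim L$. The gradient of $L$ with respect to $(W_1,b_1)$ is $A_1^T\,\mathbb E[d_i(g_\phi(x_i),1)^T]$. Hence $\|\nabla L\|^2\gtrsim R^2L$.

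Along the flow, this gives $-\frac d{du}\sqrt L\gtrsim R\|\dot\theta\|$. The trajectory has length $O(1/R)$, so for large $R$ it stays in the ball and converges to a point with $L=0$. ∎

### A.5 Proofs of Corollaries 1–3

**Corollary 1.** Let $u=e_i/\sqrt{\omega_i}-e_j/\sqrt{\omega_j}$. Then $Zu=0$ and $Hu=h_k(x_i)-h_k(x_j)$. So
$$s\|Hu\|^2\le\delta_k\|u\|^2,\qquad s\|H\|_F^2\ge\|Z\|_*-\sqrt n\,\delta_k.$$
By (6), $\|u\|$ is bounded above and $\|Z\|_*$ is bounded below. This proves the claim when $\delta_k$ is below a small constant. Otherwise it follows from $\|Hu\|\le\|H\|_F\|u\|$. ∎

**Corollary 2.** In both cases $\omega_i=1/n$, and symmetry between the classes gives $\Gamma\propto\Pi_0$. So $Z$ is a fixed positive multiple of $Y=n^{-1/2}[\Pi e_{c(i)}]_i$. Since $YY^T=\Pi/K$,
$$(YY^T)^{1/2}=\Pi/\sqrt K,\qquad(Y^TY)^{1/2}=\sqrt K\,Y^TY.$$
After rescaling, Definition 1 and the identity $\Gamma^{1/2}A_kH=Z$ give
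$$\langle\tilde a_c,\tilde a_{c'}\rangle=\Pi_{cc'}+O(\delta_k),\qquad\langle\tilde h_i,\tilde h_j\rangle=\Pi_{c(i)c(j)}+O(\delta_k),\qquad\langle\tilde a_c,\tilde h_i\rangle=\Pi_{c\,c(i)}.$$
Expanding $\|\tilde h_i-\tilde a_{c(i)}\|^2$ proves the stated bound, and hence NC1–NC3 at $\delta_k=0$.

For any input $x$, output $c$ is a positive multiple of $\langle\tilde a_c,\tilde h(x)\rangle$ plus a term independent of $c$. At $\delta_k=0$, the $\tilde a_c$ are the rescaled class means and have equal norms. The largest output therefore belongs to the nearest mean, which is NC4. ∎

**Corollary 3.** At $\delta_k=0$,
$$\Gamma^{1/2}G\,\Gamma^{1/2}=(ZZ^T)^{1/2}=(\Gamma^{1/2}C_z\Gamma^{1/2})^{1/2}.$$
The matrix $\Gamma$ is invertible on the range of $\Pi_0$. So for $G\succeq0$ this identity is equivalent to $G\Gamma G=C_z$, and it determines $G$. Under cross-entropy, a positive multiple of $\Pi$ solves the equation exactly when $\Gamma\propto C_z$. ∎
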